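# Quasi-Symmetry or Renewal: The Interior Structure of Log-Linear Models Closed under Marginalization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A log-linear model for repeated categorical responses usually changes form when one response is summed out. We study the models that do not. Take one log-linear model for each number of ordered responses on a common finite scale, with unrestricted main effects, and require the margins of each model to lie in the preceding one. We prove that, conditionally on initial and final responses containing a fixed pattern, the models belong to one of two explicit classes: Rasch-type score models or renewal models. No symmetry, Markov property or latent variable is assumed. Under invariance to relabelling of the categories, these conditional models are independence, first-order Markov, quasi-symmetric, periodic quasi-symmetric or saturated. We also classify the models without conditioning, provided that the margins fill the preceding model and that the conditional model given one response does not depend on its value.

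*Key words:* collapsibility, homologous variables, Markov chain, quasi-symmetry, Rasch model, reproducibility

## 1. Introduction

Log-linear models are a standard tool for batteries of survey items and for repeated measurements on one categorical scale. There are two classical ways to make them parsimonious. Graphical models delete interaction terms (Darroch *et al.*, 1980), while quasi-symmetric (QS) models equate them (Caussinus, 1966; Bhapkar & Darroch, 1990). Gottard *et al.* (2011) combined the two by means of coloured graphs, and asked how much of the theory of collapsibility survives the combination.

The question matters because an observed table is nearly always a margin of a larger one. For instance, Gottard *et al.* analysed three abortion items from the General Social Survey, which also asks several others. Likewise, a panel study could have had more waves. A model formula that is not preserved by marginalization may therefore be correct only by an accident of design. This lack of *reproducibility* is a familiar objection to log-linear models (Liang *et al.*, 1992; Cox & Wermuth, 1994), and one reason for using marginal models instead (Bergsma & Rudas, 2002).

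Several questions arise. Which formulae keep their form whichever variable is left out? Is quasi-symmetry one possibility among many, or is it forced? Can equality constraints on a sparse graph survive?

In this article, we answer these questions for sequences of log-linear models with unrestricted main effects, one model for each number of ordered homologous variables. The linear constraints on the interactions are arbitrary. A reproducible sequence can have special parameters for its first and last variables or for rare response patterns. We show that these disappear on conditioning on initial and final responses that contain a certain fixed pattern. What remains is a single sequence of models, which we call the *interior*.

Theorem 1 lists all possible interiors. Either some category makes the past and the future conditionally independent, and the interior is an explicit renewal model, or the interior is a Rasch-type model with an additive score. For models invariant to relabelling of the categories, the interior is independence, the first-order Markov model, the QS model, a periodic submodel of the QS model, or the saturated model. For such models, interior dependence beyond first order thus forces quasi-symmetry or saturation, although nothing was assumed about permuting the variables. Theorem 2 removes the conditioning under two further assumptions.

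Earlier work treats related but different problems. Asmussen & Edwards (1983) decide whether a given hierarchical model collapses onto a given margin, and Gottard *et al.* (2011) study the same question for coloured graphs. Shalizi & Rinaldo (2013) characterize the exponential families whose margins retain the *same parameter values*. We let the parameters change, as they do in QS models and in inhomogeneous Markov chains.

The link between quasi-symmetry and the Rasch model is well known (Tjur, 1982; Agresti, 2002). Andersen (1977) derives Rasch scoring from sufficiency for a latent trait, and Lauritzen (1988) studies sufficient statistics with values in a semigroup. McCullagh (2002) explains quasi-symmetry through its behaviour under maps of the *categories*, whereas we select *variables*. For a single infinite random sequence, invariance under passing to subsequences implies exchangeability (Ryll-Nardzewski, 1957). Theorem 1 can be read as a counterpart for models, in which renewal appears as a second possibility. We know of no earlier classification of this kind.

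Section 2 defines the models. Section 3 constructs the interior, and section 4 classifies it. Section 5 gives the classification without conditioning. Section 6 applies the results to coloured graphs, and section 7 discusses their scope.

## 2. Reproducible log-linear models

### 2.1. Sequences of models

Let $K=\{1,\dots,I\}$, $I\ge2$, be the common set of categories. We write a cell of the table $K^d$ as a word $x=x_1\cdots x_d$ of length $|x|=d$, and call the categories letters. The vector $n(x)\in\mathbb Z^I$ counts the occurrences of each letter. A function of the form $\sum_p\lambda^p(x_p)$ is *additive*.

Throughout, a *model* for $d$ variables is a set of tables of expected counts

$$\mathcal M_d=\{\mu=\exp\ell:\ \ell\in L_d\},$$

where $L_d$ is a linear space of real functions on $K^d$ that contains all additive functions. The last condition says that the main effects are unrestricted.

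**Definition 1.** *A sequence $(\mathcal M_d)_{d\ge1}$ is* reproducible *if summing any table in $\mathcal M_{d+1}$ over any one variable, and keeping the others in order, gives a table in $\mathcal M_d$. It is* exactly reproducible *if, for each $d$ and each choice of that variable, the tables so obtained are all of $\mathcal M_d$.*

For words $a$ and $b$, the conditional model given initial responses $a$ and final responses $b$ is

$$\mathcal M_d^{a,b}=\{x\mapsto\mu(axb):\ \mu\in\mathcal M_{|a|+d+|b|}\}.$$

We say that $a$ *contains* $w$ if $w$ is a subsequence of $a$, not necessarily a consecutive one. For fixed $w$, the proportion of words of length $m$ that fail to contain $w$ decreases exponentially in $m$.

### 2.2. Score models

For a partition $\varphi$ of $K$, let $\varphi(i)$ denote the class of $i$.

**Definition 2.** *Let $\varphi$ be a partition of $K$. Let $\Lambda$ be a subgroup of $\mathbb Z^I$ whose elements sum to zero over each class of $\varphi$, and put*

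$$T(x)=\big(\varphi(x_1),\dots,\varphi(x_d),\ n(x)+\Lambda\big).$$

*The* score models *with structure $(\varphi,\Lambda)$ are*

$$\log\mu(x)=\sum_p\lambda^p(x_p)+g\{T(x)\},\qquad g\text{ arbitrary}.\tag{1}$$

The coset $n(x)+\Lambda$ is a sum of category scores in the abelian group $\mathbb Z^I/\Lambda$.

*Example 1.* Suppose that $\varphi$ has one class. Then $\Lambda=0$ gives the QS model, and $\Lambda=\Lambda_0=\{\nu:\sum_i\nu_i=0\}$ gives independence. When $\Lambda$ is a proper subgroup of finite index in $\Lambda_0$, we call (1) a *periodic QS model*. The choice $\Lambda=\{\nu\in\Lambda_0:\sum_i i\nu_i=0\}$ gives the extended Rasch model for ordinal items, in which $g$ depends on the total score. If instead $\varphi$ separates all the categories, then (1) is saturated.

### 2.3. Renewal models

**Definition 3.** *Let $\alpha$ and $\beta$ be partitions of $K$ with at least two classes each. Let $B\ne K$ be a possibly empty union of classes common to $\alpha$ and $\beta$. The* renewal models *with structure $(B,\alpha,\beta)$ are*

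$$\log\mu(x)=\sum_p\lambda^p(x_p)+\sum_{p<q}\mathbf 1\{x_{p+1},\dots,x_{q-1}\in B\}\,g_{pq}\{\alpha(x_p),\dots,\alpha(x_{q-1}),\beta(x_q)\},\tag{2}$$

*with arbitrary functions $g_{pq}$.*

A response outside $B$ makes the earlier and later responses conditionally independent. Let $S(u)$ list the $\alpha$-classes of the letters of $u$ from its last letter outside $B$ onwards, or of all its letters if there is no such letter. Then (2) is the same model as

$$\log\mu(x)=\sum_p\lambda^p(x_p)+\sum_{q=2}^d g_q\{S(x_1\cdots x_{q-1}),\beta(x_q)\}.\tag{3}$$

Indeed, each interaction term of (2) has the form in (3). Conversely, a term of (3) splits into terms of (2) according to the position $p$ at which the list $S$ starts.

*Example 2.* For $B=\emptyset$, only the interactions $g_p\{\alpha(x_p),\beta(x_{p+1})\}$ remain, and we call the model a *chain*. If $\alpha$ and $\beta$ also separate all the categories, it consists of all positive first-order Markov chains. For $I=2$ and $B=\{1\}$, (3) is the inhomogeneous renewal process: the probability of a 2, given the past, depends only on the current time and the time of the previous 2.

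## 3. Margins and conditional models

### 3.1. Summing out one variable

A *contrast* is a formal real linear combination $\zeta$ of words of one length $d$. It is *null*, written $\zeta\equiv0$, if every $\ell\in L_d$, extended linearly, vanishes on it. The null contrasts determine $L_d$. Concatenation distributes over sums. For example, $a(i-i')v(j-j')b\equiv0$ says that a certain conditional log odds ratio is zero throughout the model.

A word $x$ of length $d$ has *gaps* $t=0,\dots,d$. Let $x[t,y]$ be the word obtained by inserting the letter $y$ after the first $t$ letters, and extend this operation linearly to contrasts. Define an equivalence relation on $K^d$ by

$$x\sim_t x'\iff x[t,y]-x'[t,y]-x[t,y']+x'[t,y']\equiv0\quad\text{for all }y,y'\in K.$$

Thus $x\sim_t x'$ means that a further response at gap $t$ has the same conditional distribution given $x$ as given $x'$, throughout $\mathcal M_{d+1}$.

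**Lemma 1.** *All margins of $\mathcal M_{d+1}$ over variable $t+1$ lie in $\mathcal M_d$ if and only if $L_d$ contains*

(i) *every slice $x\mapsto\ell(x[t,y])$, for $\ell\in L_{d+1}$ and $y\in K$, and*

(ii) *every function that is constant on the classes of $\sim_t$.*

*Proof.* Put $r_y(x)=\exp\{\ell(x[t,y])-\ell(x[t,1])\}$. The logarithm of the margin is $\ell(x[t,1])+\log\sum_y r_y(x)$, so the conditions are sufficient.

Conversely, suppose that the margins lie in $\mathcal M_d$. Since main effects are unrestricted, $L_d$ contains $\log\sum_y\theta_y\exp\ell(x[t,y])$ for all positive weights $\theta_y$. Letting all but one weight tend to zero gives (i).

A real vector space is not a finite union of proper subspaces. We can therefore choose $\ell$ so that the vectors $(r_y(x))_y$ differ between classes. We can then choose positive weights so that $\rho(x)=\sum_{y\ge2}\theta_yr_y(x)$ takes distinct values $\rho_C$ on distinct classes $C$. Subtracting a slice shows that $\log\{1+\varepsilon\rho(x)\}$ is in $L_d$ for every $\varepsilon>0$.

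These functions span the space in (ii). Indeed, if $\sum_C c_C\log(1+\varepsilon\rho_C)=0$ for all $\varepsilon>0$, then $\sum_Cc_C\rho_C/(1+\varepsilon\rho_C)=0$. The poles are distinct, so every $c_C$ is zero. ∎

The argument is related to the description of linear spaces in toric varieties (Ilten & Zotine, 2017). It gives two rules for any reproducible sequence.

**(P1)** If $\zeta\equiv0$, then $\zeta[t,y]\equiv0$ for all $t$ and $y$.

**(P2)** If $x-x'-z+z'\equiv0$ for words $x,x',z,z'$, then at every gap $t$, either $x\sim_t x'$ or $x\sim_t z$.

Rule (P1) restates (i). For (P2), evaluate the indicator of the class of $x$ on the contrast.

**Proposition 1.** *Score models are exactly reproducible, and renewal models are reproducible. Both satisfy $\mathcal M_d^{a,b}=\mathcal M_d$ for all $a$, $b$ and $d$.*

*Proof.* For score models, $T(x[t,y])=T(x'[t,y])$ if and only if $T(x)=T(x')$. This gives reproducibility and the last assertion.

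For exactness, let $G$ be a positive function. It is enough to find $\varepsilon>0$ and a positive $H$ with

$$H\{T(x[t,1])\}+\varepsilon\sum_{y\ge2}H\{T(x[t,y])\}=G\{T(x)\}.$$

Treat the values $H\{T(x[t,1])\}$ as unknowns, and set the other values of $H$ to 1. This is a square linear system whose matrix is the identity at $\varepsilon=0$. It has a positive solution for small $\varepsilon$.

For renewal models we use lemma 1. Fixing one variable in a term of (2) gives a term of the same form or an additive function, because $B$ is a union of classes common to $\alpha$ and $\beta$. This is (i).

The class of $x$ under $\sim_t$ is determined by $S(x_1\cdots x_t)$ and by the $\beta$-classes of $x_{t+1},x_{t+2},\dots$ up to and including the first letter outside $B$, or to the end of the word. Split any function of these two lists according to the first and last positions that they cover. Each piece is a term of (2) or is additive, which gives (ii).

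Finally, (i) gives $\mathcal M_d^{a,b}\subseteq\mathcal M_d$. Equality holds because all terms of (2) for the middle $d$ variables are present in the larger model. ∎

### 3.2. The interior

We use the lemma of Higman (1952): any set of words over a finite alphabet has only finitely many minimal elements in the subsequence order. Its application to leading words follows Sam & Snowden (2017).

**Proposition 2.** *For a reproducible sequence there are a word $w$ and a reproducible sequence $(\mathcal M_d^\circ)$ such that $\mathcal M_d^{a,b}=\mathcal M_d^\circ$ for all $d$ and all $a,b$ containing $w$. A contrast $\zeta$ is null for $(\mathcal M^\circ_d)$ if and only if $a\zeta b\equiv0$ in the original sequence for some words $a,b$.*

*Proof.* Let $J$ be the set of contrasts $\zeta$ with $a\zeta b\equiv0$ for some $a,b$. By (P1), the contrasts of each length in $J$ form a linear space, and $J$ is closed under insertion.

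The *leading word* of a non-zero contrast is the lexicographically largest word with a non-zero coefficient. By Higman's lemma there are $\zeta_1,\dots,\zeta_r\in J$ such that the leading word of each non-zero $\zeta\in J$ contains that of some $\zeta_k$. Inserting a fixed letter at a fixed gap preserves lexicographic order. Hence insertions turn $\zeta_k$ into a contrast with the same leading word as $\zeta$. Subtracting a multiple of this contrast from $\zeta$ gives zero or lowers the leading word. By induction, $J$ is spanned in each length by contrasts obtained from $\zeta_1,\dots,\zeta_r$ by insertion.

Choose $w$ with $w\zeta_kw\equiv0$ for all $k$. If $a$ and $b$ contain $w$, then (P1) gives $a\zeta b\equiv0$ for all $\zeta\in J$. So the null contrasts of the models $\mathcal M_d^{a,b}$ are exactly those in $J$. These models contain the main effects. They are reproducible because fixing the outer variables commutes with summing over a middle one. ∎

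We call $(\mathcal M_d^\circ)$ the *interior*. By lemma 1(i), $\mathcal M_d^\circ\subseteq\mathcal M_d$. The description of $J$ gives a third rule, which shows that the interior is its own interior.

**(P3)** In the interior, $a\zeta b\equiv0$ implies $\zeta\equiv0$.

### 3.3. Transparent words

Call a word $v$, possibly empty, *transparent* if $(i-i')v(j-j')$ is not null in the interior for some letters $i,i',j,j'$. Dependence can then pass across the responses $v$.

**Lemma 2.** *For a reproducible sequence, either the interior is the independence model, or there is a set $B\subseteq K$ such that the transparent words are exactly those with all their letters in $B$.*

*Proof.* We work in the interior. By (P1), subsequences of transparent words are transparent. If the empty word is not transparent, then (P1) makes every conditional log odds ratio zero, and every $\ell$ is additive.

Otherwise it is enough to show that $vv'$ is transparent whenever $v$ and $v'$ are. Choose letters with

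$$(i-i')v(y-y')\not\equiv0,\qquad (k-k')v'(j-j')\not\equiv0.$$

Let $t$ be the gap between $v$ and $v'$ in $ivv'j$. By (P3), $ivv'j\not\sim_t i'vv'j$ and $ivv'j\not\sim_t ivv'j'$. By (P2), $(i-i')vv'(j-j')\not\equiv0$. ∎

## 4. Structure of the interior

### 4.1. The case in which every word is transparent

Write $x\approx x'$ if $x\sim_t x'$ at every gap $t$. By (P1), this equivalence relation is preserved when the same letter is inserted at the same gap of both words. The next lemma shows that a change undetected by one further response is, once that response has been recorded, undetected by any other.

**Lemma 3.** *Consider a reproducible sequence for which every word is transparent. If $x\sim_s x'$ at some gap $s$, then $x[s,y]\approx x'[s,y]$ for every letter $y$.*

*Proof.* Fix a gap $t$ of $x[s,y]$, and let $v$ be the word between this gap and the inserted letter. Since $v$ is transparent, some contrast $(i-i')v(j-j')$ stays non-null whatever words are attached to its ends. Hence the words $x[s,k]$, $k\in K$, are not all equivalent under $\sim_t$. Choose $y'$ with $x[s,y]\not\sim_t x[s,y']$. Rule (P2), applied to

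$$x[s,y]-x'[s,y]-x[s,y']+x'[s,y']\equiv0,$$

gives $x[s,y]\sim_t x'[s,y]$. ∎

**Proposition 3.** *If $B=K$ in lemma 2, then the interior is a sequence of score models.*

*Proof.* We work in the interior. By (P3), common initial and final words can be cancelled from the relation $\approx$.

*Step 1: identification of $\approx$.* Suppose that $uiv\approx u'jv'$, with $|u|=|u'|$. Inserting $j$ just after, or just before, the displayed letters gives

$$uijv\approx u'jjv'\approx ujiv.$$

Cancelling $u$ and $v$, we obtain

$$uiv\approx u'jv'\ \Longrightarrow\ ij\approx ji.\tag{4}$$

The relation $ij\approx ji$ between letters is reflexive and symmetric. If $ij\approx ji$ and $jk\approx kj$, then $ijk\approx jik\approx kij$, so $ik\approx ki$ by (4). It is therefore an equivalence relation. Let $\varphi$ be its partition.

By (4), equivalent words have the same $\varphi$-pattern, that is, the same $\varphi$-class at each position. By (P1), exchanging two letters of one $\varphi$-class, at any two positions, gives an equivalent word. So any two words with the same $\varphi$-pattern and the same counts are equivalent.

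Let $\Lambda=\{n(z)-n(z'):z\approx z'\}$. This is a group, since equivalent pairs can be interchanged and concatenated. Its elements sum to zero over each class of $\varphi$. With $T$ as in definition 2, $x\approx x'$ implies $T(x)=T(x')$.

Conversely, let $T(x)=T(x')$, and choose $z\approx z'$ with $n(x)-n(x')=n(z)-n(z')$. The words $xz'$ and $x'z$ have the same $\varphi$-pattern and counts. Hence $xz'\approx x'z\approx x'z'$, and cancelling $z'$ gives

$$x\approx x'\iff T(x)=T(x').\tag{5}$$

*Step 2: the interior contains model (1).* If $x\sim_t x'$, then lemma 3 and (5) give $T(x[t,y])=T(x'[t,y])$, so $T(x)=T(x')$. By lemma 1(ii), $L_d$ contains every function of $T$.

*Step 3: it contains nothing else.* Let $\nu_1,\dots,\nu_r$ be a basis of $\Lambda$, with $\nu_k=n(z_k)-n(z_k')$ and $z_k\approx z_k'$. Let $Z\ge1$ bound the lengths $|z_k|$. Fix $d$. Choose $m$ so that, whenever $x\approx x'$ in $K^d$, the vector $n(x)-n(x')$ is a sum of at most $m$ terms $\pm\nu_k$.

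Let $h$ be the word $z_1\cdots z_r$ followed by $(m+1)Z$ copies of each letter, and put $N=d+|h|\ge3$. Given $\ell\in L_d$, rules (P1) and (P3) provide $f\in L_N$ with $f(xh)=\ell(x)$ for all $x$. We use the following property.

**(∗)** If $z\approx z'$, the change in $f$ when $z$ is replaced by $z'$ at a given set of positions does not depend on the other letters.

To see this, delete any one of the other positions. The two remaining words are equivalent at the resulting gap, so the change does not depend on the letter there.

We first make $f$ invariant under exchanges within $\varphi$-classes. Choose a representative of each class, and let $e(i)$ be that of $\varphi(i)$. For $p<N$, let $A_p(i)$ be the value of $f$ with $(i,e(i))$ at positions $(p,N)$, minus its value with these two letters exchanged. This is well defined by (∗). Subtract $\sum_{p<N}A_p(x_p)$ from $f$. Exchanging $i$ with $e=e(i)$ between any position and $N$ now leaves $f$ unchanged.

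By (∗), the moves

$$(i,e,e)\to(e,e,i)\to(e,i,e)$$

at positions $(p,q,N)$ extend this invariance to any two positions. For $\varphi(i)=\varphi(j)$, the moves

$$(i,j,e)\to(e,j,i)\to(j,e,i)\to(j,i,e),$$

using any third position, then extend it to exchanges of $i$ and $j$. Thus $f=F(\pi,n)$ depends only on the $\varphi$-pattern $\pi$ and the counts $n$.

Consider patterns $\pi$ ending with the pattern of $h$, and apply (∗) at the positions that $z_k$ occupies in $h$. There is a constant $c_k$ such that

$$F(\pi,n)-F(\pi,n-\nu_k)=c_k$$

for all such $\pi$ and all count vectors $n\ge n(z_k)$ compatible with $\pi$. The $\nu_k$ are linearly independent, so some $\theta\in\mathbb R^I$ satisfies $\theta\cdot\nu_k=c_k$ for all $k$. Subtracting the additive function $\theta\cdot n$ makes every $c_k$ zero.

If $T(x)=T(x')$, we can pass from $n(xh)$ to $n(x'h)$ in at most $m$ steps $\pm\nu_k$. All counts stay at least $Z$, so $f(xh)=f(x'h)$. Hence $\ell$ is an additive function plus a function of $T$. ∎

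### 4.2. The case in which some letter is not transparent

**Proposition 4.** *If $B\ne K$ in lemma 2, then the interior is a sequence of renewal models with this set $B$.*

*Proof.* We work in the interior, and fix $c\notin B$. Let $\sigma(x)$ and $\tau(x)$ be the classes of $x$ at its last and first gaps. Thus $\sigma(x)=\sigma(x')$ means that $(x-x')(y-y')\equiv0$ for all $y,y'$. Let $\alpha$ and $\beta$ be the partitions given by $\sigma$ and $\tau$ on single letters. Each has at least two classes, since the empty word is transparent.

We mark a gap by a bar. By (P1) and (P3),

$$x|z\sim x'|z\iff\sigma(x)=\sigma(x'),\qquad x|z\sim x|z'\iff\tau(z)=\tau(z').\tag{6}$$

Below, primed and unprimed words have equal length. Each statement also holds with the order reversed, $\sigma$ and $\alpha$ being interchanged with $\tau$ and $\beta$.

(a) *For any $j\notin B$, $\sigma(ujv)=\sigma(u'jv)$.* All contrasts $(i-i')j(y-y')$ are null. By (P1), we can change the letters of $u$ one at a time.

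(b) *If $\sigma(uv)=\sigma(u'v')$, then $\sigma(v)=\sigma(v')$.* Insertion and (a) give $\sigma(ucv)=\sigma(u'cv')=\sigma(ucv')$. Now cancel $uc$ by (P3).

(c) *If $k\in B$ and $\sigma(xk)=\sigma(x'k)$, then $\sigma(x)=\sigma(x')$.* Since $k$ is transparent, there are $y,y'$ with $\tau(ky)\ne\tau(ky')$. Apply (P2) to $(x-x')k(y-y')\equiv0$ at the gap before $k$, and use (6).

(d) *The set $B$ is a union of classes common to $\alpha$ and $\beta$.* Suppose that $\alpha(k)=\alpha(j)$, with $k\in B$ and $j\notin B$. Then $\sigma(ik)=\sigma(ij)=\sigma(i'j)=\sigma(i'k)$ for all $i,i'$, contrary to the transparency of $k$. Next let $k,k'\in B$ with $\alpha(k)=\alpha(k')$, and choose $y,y'$ as in (c). Rule (P2), applied to $(k-k')(y-y')\equiv0$ at the first gap, gives $\tau(ky)=\tau(k'y)$. Hence $\beta(k)=\beta(k')$. The reversed statements complete the argument.

(e) *We have $\sigma(x)=\sigma(x')$ if and only if $S(x)=S(x')$.* Sufficiency follows from (P1) and (a). For necessity, (b) shows that the last letters of $x$ and $x'$ have the same $\alpha$-class. If they are outside $B$, or the words have length 1, we are done. Otherwise, (P1) lets us make these letters equal without changing the $\sigma$-classes. Remove them by (c), and use induction.

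(f) *If $x|z\sim x'|z'$, then $\sigma(x)=\sigma(x')$ and $\tau(z)=\tau(z')$.* Choose $y$ with $\beta(y)\ne\beta(c)$. Then $\tau(cz)\ne\tau(yz)$ by the reverse of (b). Apply (P2) to

$$xcz-x'cz'-xyz+x'yz'\equiv0$$

at the gap after $x$. By (6), it gives $x|cz\sim x'|cz'$. Also $x'|cz'\sim x'|cz$ by the reverse of (a). Hence $\sigma(x)=\sigma(x')$. The other assertion follows by reversal.

By (f), (e) and the reverse of (b), the class of $x$ at the gap before position $q$ determines $S(x_1\cdots x_{q-1})$ and $\beta(x_q)$. Lemma 1(ii) therefore shows that $L_d$ contains model (3).

Conversely, let $\ell\in L_d$. For $u\in K^{q-1}$ put

$$D_q(u,j)=\ell(ujc^{d-q})-\ell(uc^{d-q+1}),$$

where $c^m$ denotes $m$ copies of $c$. Then

$$\ell(x)=\ell(c^d)+\sum_{q=1}^dD_q(x_1\cdots x_{q-1},x_q).$$

By (P1) and (e), $D_q(u,j)$ depends on $u$ only through $S(u)$. If $\beta(j)=\beta(j')$, then (P1) shows that $D_q(u,j)-D_q(u,j')$ does not depend on $u$. So $D_q(u,j)$ is the main effect $D_q(c^{q-1},j)$ plus a function of $S(u)$ and $\beta(j)$. Thus $\ell$ has the form (3). ∎

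### 4.3. The classification

**Theorem 1.** *Let $(\mathcal M_d)$ be a reproducible sequence of log-linear models with unrestricted main effects. There is a word $w$ such that one of the following holds.*

(i) *For some $(\varphi,\Lambda)$, the model $\mathcal M_d^{a,b}$ is the score model (1) for all $d$ and all $a,b$ containing $w$.*

(ii) *For some $(B,\alpha,\beta)$, the model $\mathcal M_d^{a,b}$ is the renewal model (2) for all $d$ and all $a,b$ containing $w$.*

*Every structure in definitions 2 and 3 occurs.*

*Proof.* Combine proposition 2, lemma 2 and propositions 3 and 4, noting that independence is a score model. The last assertion follows from proposition 1. ∎

Call a sequence *nominal* if each model is invariant when one permutation of the categories is applied to all the variables. Gottard *et al.* (2011, section 2.4) require this invariance of models for nominal scales.

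**Corollary 1.** *Under the assumptions of theorem 1, the following hold.*

(i) *If the sequence is nominal, its interior is independence, first-order Markov, QS, periodic QS or saturated.*

(ii) *If $I=2$, with no invariance assumed, the only further possibilities are the renewal processes at category 1 and at category 2.*

(iii) *If each model is invariant under permutations of the variables, the interior is a sequence of score models.*

*Proof.* (i) The objects $B,\alpha,\beta,\varphi,\Lambda$ were defined from the null contrasts, so they are invariant under permutations of $K$. In the renewal case this forces $B=\emptyset$, and forces $\alpha$ and $\beta$ to separate all the categories. In the score case, $\varphi$ either separates all the categories or has one class. In the latter event, a non-zero $\nu\in\Lambda$ has two unequal coordinates. Subtracting its image under their transposition gives a non-zero multiple of a difference of two unit vectors. By invariance, $\Lambda$ then has finite index in $\Lambda_0$.

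(ii) Enumerate the structures in definitions 2 and 3.

(iii) Suppose that all contrasts $(i-i')c(j-j')$ are null in the interior. Then so are all $(i-i')(j-j')c$. By (P3), the empty word is not transparent, and the interior is independence. ∎

A fixed offset, or base measure, creates no further interiors.

**Corollary 2.** *The conclusion of theorem 1 also holds if $\mathcal M_d=\exp(o_d+L_d)$ for fixed functions $o_d$, where each $L_d$ contains the additive functions and the sequence is reproducible.*

*Proof.* Let $L_d'$ be the span of $o_d$ and $L_d$, and define $\sim_t$ from $L'_{d+1}$. In the proof of lemma 1, the separating function $\ell$ can be chosen in the affine space $o_{d+1}+L_{d+1}$, which spans $L'_{d+1}$. That proof then shows that the slices of this affine space lie in $o_d+L_d$. It also shows that $L_d$ itself contains all functions constant on the classes of $\sim_t$. By lemma 1, the spaces $L_d'$ define a reproducible sequence.

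By the proofs of propositions 3 and 4, its interior is spanned by additive functions and functions constant on the classes at some gap. For $a,b$ containing its word $w$, all these functions have the form $x\mapsto\ell(axb)$ with $\ell\in L_{|a|+d+|b|}$. The offset is therefore absorbed, and $\mathcal M_d^{a,b}$ equals that interior. ∎

## 5. Classification without conditioning

The conditioning in theorem 1 cannot simply be omitted.

*Example 3.* Let $\mathcal M_d$ be independence with an extra factor $\kappa>0$ in the cell $11\cdots1$. Sum out a variable whose multiplicative main effects $\theta_y$ are scaled to sum to 1. This replaces $\kappa$ by $\theta_1\kappa+1-\theta_1$, which can be any positive number. The sequence is therefore exactly reproducible, yet it differs from its interior, which is independence.

Here the conditional model given one response depends on the value of that response. We now exclude this behaviour.

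**Definition 4.** *A sequence is* uniform *if, for each $d$ and $t$, the space of slices $\{x\mapsto\ell(x[t,y]):\ell\in L_{d+1}\}$ is the same for all $y$.*

Sequences of hierarchical models are uniform, as are the QS models. Uniformity is equivalent to the following rule.

**(P4)** If $\zeta[t,y]\equiv0$ for one letter $y$, then this holds for every $y$.

A *cycle* is a chain, as in example 2, with the additional term $g_d\{\alpha(x_d),\beta(x_1)\}$. When $\alpha$ and $\beta$ separate all the categories, this is the graphical model of a cycle, a finite form of the reciprocal processes of Jamison (1974).

Let $|\alpha|$ be the number of classes of $\alpha$. Call $(\alpha,\beta)$ *matched* if there are $\min(|\alpha|,|\beta|)$ categories no two of which share an $\alpha$-class or a $\beta$-class. This always holds when $\alpha=\beta$.

**Theorem 2.** *A sequence of log-linear models with unrestricted main effects is uniform and exactly reproducible if and only if it consists of*

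(i) *the score models with one structure $(\varphi,\Lambda)$, or*

(ii) *the chains with one matched pair $(\alpha,\beta)$, or*

(iii) *the cycles with one matched pair $(\alpha,\beta)$.*

*In particular, a nominal, uniform, exactly reproducible sequence is of one of six kinds: independence, Markov chain, cycle, QS, periodic QS or saturated.*

*Proof.* *Step 1: the listed sequences.* Inspection of the slices shows that all are uniform. Score models are exactly reproducible by proposition 1.

In a chain or cycle, write each exponentiated interaction as a positive $|\alpha|\times|\beta|$ matrix. Summing out a variable between two edges replaces their matrices $F_1,F_2$ by $F_1WF_2$. Here $W$ is $|\beta|\times|\alpha|$, and each entry sums the multiplicative main effects of the categories common to a $\beta$-class and an $\alpha$-class. Summing out an end of a chain changes only a main effect, and yields every shorter chain.

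Suppose that the pair is matched and that $|\alpha|\le|\beta|$; the other case is symmetric. Give weight 1 to the matched categories and a small weight to the rest. We can then choose $F_1>0$ so that $F_1W$ is arbitrarily close to the identity. For any $F>0$, the matrix $F_2=(F_1W)^{-1}F$ is then positive. This proves exactness.

If the pair is not matched, every maximal minor of $W$ vanishes, so $F_1WF_2$ never has full rank. With at least three variables remaining, this rank is that of the conditional table of the two new neighbours. The smaller model allows full rank, so exactness fails.

For the rest of the proof, let the sequence be uniform and exactly reproducible. Let $w$ be as in theorem 1. Null contrasts and the relation $\approx$ now refer to the original sequence.

*Step 2: every word is transparent.* The interior is a sequence of score models. Let $T(x)=T(x')$. Then $wx|w\sim wx'|w$, so $wxyw\approx wx'yw$ by lemma 3. By (P1) and (P4), $axb\approx ax'b$ whenever $|a|,|b|\ge|w|+1$.

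Take $|a|=|b|=|w|+2$ and $\ell\in L_{|a|+d+|b|}$. Deleting any one letter of $a$ or $b$ leaves an equivalent pair, so $\ell(axb)-\ell(ax'b)$ does not depend on $a$ or $b$. Evaluating at one pair $a,b$ containing $w$ shows that this difference is $A(x)-A(x')$, for an additive function $A$ depending only on $\ell$.

Thus $\ell(axb)-A(x)$ depends on $x$ only through $T(x)$, and the margin over $a$ and $b$ lies in the score model. Exactness gives $\mathcal M_d\subseteq\mathcal M_d^\circ$, so these models are equal.

*Step 3: some word is not transparent.* By lemma 2 and (P4), no letter is transparent. The interior is therefore independence or a sequence of chains.

Say that two variables *interact* if some contrast $a(i-i')v(j-j')b$, with the differences at those variables, is not null. By (P4), the letters of $a,v,b$ are irrelevant. Let $E$ be the set of triples $(|a|,|v|,|b|)$ for which there is interaction. By (P1), decreasing the coordinates of a triple in $E$ leaves it in $E$. Also $(|w|,1,|w|)\notin E$.

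Suppose that $(0,m,m)\in E$ for all $m$. Then the first variable interacts with every other in every model. So, in any word and at any position, some change of letter alters the class at the first gap. By (P2), any two variables then interact, a contradiction. The same argument applies to $(m,m,0)$. Hence there is $m\ge\max(1,|w|)$ such that

$$(0,m,m),\ (m,m,0),\ (m,1,m)\notin E.$$

It follows that a variable with at least $2m$ others on each side interacts only with its two neighbours. Choose $N$ large enough that there are $d+2$ consecutive such variables, and label them $x_0,\dots,x_{d+1}$. By (P1) and (P4), a log odds ratio for two neighbours among them is null exactly when it is null in the interior.

In the reference-level expansion of $\ell\in L_N$, every term involving two non-interacting variables vanishes. Therefore $\ell$ is the sum of an additive function, a function not involving $x_1,\dots,x_d$, and

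$$\sum_{p=0}^d g_p\{\alpha(x_p),\beta(x_{p+1})\},$$

the last part being absent if the interior is independence. The margin on $x_1,\dots,x_d$ lies in the independence model in that case, and in the cycle otherwise. By exactness, either every $\mathcal M_d$ is independence, or every $\mathcal M_d$ lies between the chain and the cycle.

*Step 4: no intermediate case occurs.* If $\mathcal M_d$ is the chain for infinitely many $d$, then taking margins shows that it is the chain for all $d$. The pair is matched by step 1.

Otherwise, for all large $d$, the space $L_{d+2}$ contains a non-additive function $G\{\alpha(x_{d+2}),\beta(x_1)\}$. Put $\gamma(j)=\gamma(j')$ when $G\{\cdot,\beta(j)\}-G\{\cdot,\beta(j')\}$ is constant. The partition $\gamma$ has at least two classes.

Because $L_{d+2}$ contains $G$ and the chain, the class of $x\in K^{d+1}$ at its last gap determines $\gamma(x_1)$ and $\alpha(x_{d+1})$. By lemma 1, $L_{d+1}$ contains every function of these two quantities. It follows that the class of $x\in K^d$ at its first gap determines $\alpha(x_d)$ and $\beta(x_1)$. By lemma 1 again, $\mathcal M_d$ is the cycle.

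This holds for all large $d$, so the pair is matched by step 1. Exactness then gives the cycle for every $d$. ∎

## 6. Examples

Any sequence of models lies in a smallest reproducible sequence, since the saturated sequence is reproducible and intersections preserve reproducibility. We call this its *closure*. The closure of a nominal sequence is nominal.

We determine the closure for three coloured graphs in the sense of Gottard *et al.* (2011). In each case we use the model

$$\log\mu(x)=\sum_p\lambda^p(x_p)+\sum_{pq\text{ an edge}}\psi(x_p,x_q),\tag{7}$$

with one arbitrary symmetric function $\psi$ common to all edges. For these graphs, conditioning on initial and final responses returns model (7). So the interior of the closure contains (7).

Two facts will be useful. In a QS model, the conditional log odds ratios of a pair of variables, with all others set to category 1, are the same for every pair. Also, each model in a reproducible sequence contains the corresponding interior model.

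### 6.1. A path with one colour

Join consecutive variables, extending example 2 of Gottard *et al.* For $d\ge3$, the model is not contained in the QS model. It is contained in the Markov model, which is reproducible. By corollary 1, its closure is the full Markov model. Closing under marginalization keeps the graph and removes all the colour constraints.

### 6.2. A complete graph with one colour

Join every pair. The model is contained in the QS model, and allows interaction between non-adjacent variables.

It is not contained in a periodic QS model for all $d$. In such a model, the second differences of $g$, as counts move from category $j$ to category $i$, sum to zero over a period. In (7) they equal the constant $\psi(i,i)+\psi(j,j)-2\psi(i,j)$, which need not vanish. The closure is therefore the full QS model, with symmetric interactions of every order.

### 6.3. A graph with edges at lags one and two

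Join variables at distance one or two. For $d\ge4$, the model is contained neither in the Markov model nor in the QS model. By corollary 1, its closure is saturated for every $d$.

The same holds for any sequence containing this one, including the QS graphical models with any colouring of these graphs. No log-linear restriction at all is shared by all the margins of these models.

## 7. Discussion

We have classified the interiors of reproducible sequences of log-linear models with unrestricted main effects. The results give a reason for quasi-symmetry that does not involve a latent trait. Suppose that a nominal sequence of this kind has an interior that is not saturated and allows dependence between non-adjacent responses given the rest. Then that interior is QS or periodic QS. For nominal scales, equality constraints in the interior are thus compatible with reproducibility only on the complete graph.

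Four limits should be kept in mind. The results concern formulae defined for every number of variables, so they do not argue against fitting a coloured graph to one fixed table. They concern the form of a model, not the collapsibility of its maximum likelihood estimates. Higman's lemma gives no bound on the length of $w$. Outside the assumptions of theorem 2, we have not classified the terms, such as that of example 3, that vanish in the interior.

It would be useful to extend the classification to models with restricted main effects, where lemma 1 no longer applies. Other natural extensions are to several batteries with different scales, and to responses indexed by a spatial lattice or by pairs of individuals.
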